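# An Ω(n log n) Message Lower Bound for Distributed MST with Atomic Weights, Linear Coding, or Bottleneck Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandurangan, Robinson, and Scquizzato showed that a minimum spanning tree (MST) of a network with $n$ nodes, $m$ edges, and diameter $D$ can be constructed in $\tilde O(D+\sqrt n)$ rounds with $\tilde O(m)$ messages. For randomized synchronous algorithms, no known lower bound rules out $O(m)$ messages.

We construct graphs of maximum degree three that require $\Omega(n\log n)$ messages in expectation, even if there is a leader and all nodes know the topology. The bound holds in three settings:

1. Monte Carlo construction or verification of the MST, when a message carries a bounded control string and $O(1)$ whole edge weights. Local computation may be arbitrary if weights are unbounded integers and time is bounded by a function of $n$. For comparison-based algorithms, weights $1,\dots,m$ suffice and time is unrestricted.
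2. Las Vegas construction or verification with real weights, when nodes use affine operations and sign tests, a message carries $O(1)$ real numbers, and the expected number of steps is bounded by a function of $n$.
3. Arbitrary polynomial-time Monte Carlo algorithms in the CONGEST model with polynomial weights, when each non-tree edge must also learn the largest weight on the tree path between its endpoints.

In each setting the bound is tight up to a constant factor. For the plain MST problem with polynomial weights and arbitrary encodings, a superlinear bound remains open.

## 1 Introduction

Gallager, Humblet, and Spira [GHS83] constructed an MST with $O(m+n\log n)$ messages, and Awerbuch [Awe87] achieved the same bound in $O(n)$ time. The sublinear-time algorithms that followed [GKP98, KP98] send polynomially more messages on sparse graphs. Peleg and Rubinovich [PR00] asked whether this increase can be avoided. Pandurangan, Robinson, and Scquizzato [PRS17] showed that it can, by giving a Las Vegas algorithm with $\tilde O(D+\sqrt n)$ rounds and $\tilde O(m)$ messages. Elkin [Elk20] then gave a deterministic algorithm with $O((D+\sqrt n)\log n)$ rounds and $O(m\log n+n\log n\log^*n)$ messages.

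None of these bounds is below $n\log n$, and $\Omega(m+n\log n)$ is often quoted as the message lower bound for MST. Its second term, however, comes from deterministic leader election on rings [Bur80, FL87]. Once a ring has a leader, its MST costs $O(n)$ messages, and a randomized synchronous algorithm can elect that leader with $O(n)$ expected messages. For randomized synchronous algorithms, and for algorithms that start with a leader, the best known lower bound is $\Omega(m)$ [AGPV90, KPP+15]; see [EG26] for a recent account. The same holds for verification [KKP13, KRT24].

It has therefore been unclear whether the MST problem needs $n\log n$ messages for any reason other than symmetry breaking. We show that it does, for broad classes of algorithms that include all those cited above. In particular, no comparison-based algorithm can replace the $\tilde O(m)$ of [PRS17] by $O(m)$, however long it runs.

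### 1.1 Model and Definitions

The network is a connected weighted graph. Computation proceeds in synchronous rounds, and in each round a node may send one message over each incident edge. A node initially knows the weights of its incident edges. Our lower bounds also give every node the entire unweighted graph, including identifiers and ports, and shared random bits. All our hard instances have distinct weights. Logarithms are to base 2.

In *construction*, each node outputs its incident MST edges. In *verification*, a spanning tree is given, and all nodes accept if and only if it is the MST. The *bottleneck weight* of a non-tree edge is the largest weight on the MST path between its endpoints. This is the threshold below which the edge would enter the MST, as in sensitivity analysis [Tar82]. In *MST with bottlenecks*, the endpoints of each non-tree edge also output this weight.

We consider three kinds of algorithms.

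**Atomic-weight algorithms.** A message consists of a control string of at most $B$ bits and a list of at most $b$ weights. A node may list only weights of its incident edges and weights that it has received. Otherwise its actions are arbitrary functions of what it knows. For example, control strings may contain hashes of weights. For $B=O(\log n)$ and $b=O(1)$, this formalizes the usual CONGEST convention for unrestricted weights (see [Elk20]). The algorithm is *comparison-based* if nodes inspect weights only by comparing them with each other.

**Linear algorithms.** A node has a discrete state and real registers, which initially hold its incident weights. In one step it may read a random bit, test the sign of a register, store an affine combination of its registers, communicate, or wait. The discrete state determines the step and the coefficients. A message consists of a control string and at most $b$ register values.

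**Unrestricted algorithms.** A message is any string of at most $B$ bits. For $B=O(\log n)$ and polynomially bounded weights, this is the CONGEST model used in [PRS17].

### 1.2 Our Results

**Lower Bounds.** Section 3.1 defines graphs $G_J$ with $n=2^J(2^J+1)$ nodes and maximum degree three. All three theorems concern these graphs, for sufficiently large $J$.

**Theorem 1.** *Fix $\varepsilon<1/2$, and let $B$ and $T$ be arbitrary functions of $n$. Suppose that an atomic-weight algorithm constructs or verifies the MST of $G_J$ within $T$ rounds with probability at least $1-\varepsilon$, for all distinct positive integer weights. Then on some input it sends $\Omega((n\log n)/b)$ messages in expectation, where the constant depends only on $\varepsilon$. For comparison-based algorithms, this holds with weights $1,\dots,m$ and without a time bound.*

The general statement uses very large weights. It also needs the time bound, since otherwise a node can encode its data in the length of a silence [PPS16].

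**Theorem 2.** *Suppose that a linear algorithm constructs or verifies the MST of $G_J$ for all distinct positive real weights, never errs, and takes an expected number of steps bounded by a function of $n$. Then on some input it sends $\Omega((n\log n)/b)$ messages in expectation.*

**Theorem 3.** *Suppose that an unrestricted algorithm solves MST with bottlenecks on $G_J$ within $T$ rounds with probability at least $2/3$, for all distinct weights in $\{1,\dots,n^3\}$. Then on some input its expected number of messages is*
$$\Omega\left(\frac{n\log^2 n}{B+\log T}\right).$$

For $B=O(\log n)$, Theorem 3 gives $\Omega(n\log n)$ messages in polynomial time. It also shows that an algorithm with $O(m)$ messages needs $n^{\Omega(\log n)}$ rounds.

**Upper Bound.** Section 4 adapts the algorithms of [PRS17, Elk20] to compute the MST with bottlenecks, given a leader, with $O(m+n\log n)$ expected messages in $\tilde O(D+\sqrt n)$ rounds. Hence the bounds in Table 1 are tight, and they can be attained in near-optimal time.

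| Algorithms | Problem | Earlier lower bound | This paper |
|---|---|---|---|
| Atomic-weight, Monte Carlo | construction, verification | $\Omega(n)$ | $\Theta(n\log n)$ |
| Linear, Las Vegas | construction, verification | $\Omega(n)$ | $\Theta(n\log n)$ |
| Unrestricted, Monte Carlo, polynomial time | MST with bottlenecks | $\Omega(n)$ | $\Theta(n\log n)$ |

*Table 1: Message complexity on bounded-degree graphs with a leader, under the assumptions of Theorems 1–3, for $b=O(1)$ and $B=\Theta(\log n)$.*

### 1.3 Other Related Work

**MST Verification.** The closest earlier result is due to Korman and Kutten [KK07]. Using recursively weighted instances, they proved that certifying an MST with polynomial weights requires node labels of $\Omega(\log^2 n)$ bits. Our weights have a similar hierarchy. Their bound concerns the longest label, whereas ours concern the total communication of an interactive algorithm on a graph of bounded degree. Sequential verification needs only $O(m)$ comparisons [Kom85], so counting comparisons cannot give our bound.

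**Network Coding.** Coding can beat routing in undirected multiple-unicast networks [ZLL26], and the gap can be logarithmic [Gap26]. A logarithmic lower bound for forwarded weights might thus disappear once weights can be mixed. Theorems 2 and 3 address this possibility. Coding lower bounds that go beyond cuts have recently been obtained for multiple unicast [Cut26, Tra26].

**Techniques.** Our graph is a discrete relative of Laakso's metric spaces [Laa00]. Summing two-party bounds over many cuts is a standard method [Tiw87, CRR14]. The use of a Hilbert matrix as a hard distribution for comparing two numbers is taken from Srinivasan and Yehudayoff [SY23]. Splitting the entropy of a transcript by direction follows the theory of directed information [MM05].

## 2 High-Level Overview of the Lower Bounds

A single cut cannot give a superlinear bound. If the cut has $c$ edges, either side can summarize its minimum spanning forest for the other with $O(c)$ weights. We instead partition the same $\Theta(n)$ edges into cuts in $\Theta(\log n)$ different ways, so that each partition must be crossed by different information.

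The graph consists of $2^J$ long parallel paths, indexed by $J$-bit strings. A rung of level $j$ joins two paths whose indices differ in bit $j$. Each level is heavier than the previous one, and its rungs are twice as frequent. The rungs of a level fall into classes, and the MST takes the lightest rung of each class.

Rungs of the same class are far apart. Rungs of lower levels are too rare to provide shortcuts between them, and rungs of higher levels change the wrong bits. Bringing the weights of each class together therefore costs $\Omega(n)$ transmissions per level. With atomic weights, the costs of different levels add up, and it remains to show that control strings cannot replace the weights.

With coding, one message may serve several levels, so the costs need not add up. We then process the levels in order, after factoring out all higher levels. The hypercube structure makes the cuts of consecutive levels nested. This lets us show that each level increases a potential, which is a dimension in Theorem 2 and a directed entropy in Theorem 3.

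## 3 Description and Analysis of the Lower Bounds

### 3.1 The Lower Bound Graph

The nodes of $G_J$ are the pairs $(x,a)$ with $x\in\{0,\dots,2^J\}$ and $a\in\{0,1\}^J$. We call $x$ the *column* of the node. Put $r_j=2^{J-j}$. A column $0<x<2^J$ has *level* $j\in\{1,\dots,J\}$ if it is an odd multiple of $r_j$. There are two kinds of edges.

- A *rail* joins $(x,a)$ to $(x+1,a)$. There are $4^J$ rails.
- If column $x$ has level $j$, a *rung of level $j$* joins $(x,a)$ to $(x,a')$ whenever $a$ and $a'$ differ exactly in bit $j$.

A *class of level $j$* consists of all rungs of level $j$ with given last $J-j$ bits. There are $r_j$ such classes. The *pivot* of a class is its rung in column $r_j$ whose first $j-1$ bits are zero. Let $\mathcal T$ consist of all rails and all pivots. In verification, the given tree is always $\mathcal T$.

Let $z\in\{\frac12,\frac32,\dots,2^J-\frac12\}$ and let $p$ be a bit string. The *bundle* $\Gamma(z,p)$ is the set of rails between columns $z-\frac12$ and $z+\frac12$ whose index $a$ begins with $p$. A *box of level $j$* is a set
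$$Q(x,p,\rho)=\{(x',a): |x'-x|\le\rho,\ a\text{ begins with }p\},$$
where $x$ has level $j$, $|p|=j-1$, and $\rho\in\{0,\dots,r_j-1\}$. There are $4^{j-1}r_j$ boxes of level $j$.

Distinct weights are *layered* if all rails are lighter than all rungs, and every rung is lighter than all rungs of higher levels.

**Lemma 1.**

*(a) The edges leaving $Q(x,p,\rho)$ form the two bundles $\Gamma(x\pm(\rho+\frac12),p)$. Every bundle with $|p|=j-1$ bounds exactly one box of level $j$. Thus the boundaries of the boxes of level $j$ partition the rails.*

*(b) A box of level $j$ contains exactly one rung of each class of level $j$.*

*(c) Under layered weights, the MST consists of the rails and the lightest rung of each class. The bottleneck weight of any other rung is the smallest weight in its class.*

*Proof.* A column other than $x$ at distance less than $r_j$ from $x$ has level greater than $j$. Hence every rung touching the box preserves the first $j-1$ bits and stays inside the box. Every half-integer in $(0,2^J)$ is at distance less than $r_j$ from exactly one odd multiple of $r_j$. This proves (a).

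A rung of level $j$ is determined by its column, its first $j-1$ bits, and its class. This proves (b).

For (c), run Kruskal's algorithm. It first takes all rails. By induction, just before level $j$, two nodes are connected exactly when their indices agree in bits $j,\dots,J$. All rungs of a class of level $j$ join the same two components, and different classes join disjoint pairs of components. So the algorithm takes exactly the lightest rung of each class. The tree path of another rung in the class consists of that lightest rung, rails, and rungs of lower levels. ∎

We will specify integer weights through *values*. Give the edges distinct indices $i(e)\in\{1,\dots,m\}$, and number the classes $1,\dots,2^J-1$ in order of level. A rail $e$ has weight $i(e)$. Given a parameter $N$, a rung $e$ of the $k$-th class with value $v\in\{1,\dots,N\}$ has weight
$$m(kN+v)+i(e).\tag{1}$$
These weights are distinct, layered, and at most $m(2^JN+1)$. Within a class, a smaller value gives a smaller weight.

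### 3.2 Atomic Weights: Proof of Theorem 1

**The Hard Distribution.** For $1\le u<v\le N$, let
$$\mu(u,v)=\frac1{C_N(v-u)},\qquad\text{where}\quad C_N=\sum_{d=1}^{N-1}\frac{N-d}{d}\ge N(\ln N-1).$$
This is a probability distribution. Let $\mu'(u,v)=\mu(v,u)$.

**Lemma 2.** *For $N\ge3$ and all $X,X'\subseteq\{1,\dots,N\}$,*
$$|\mu(X\times X')-\mu'(X\times X')|\le\delta_N:=\frac{\pi}{\ln N-1}.$$

*Proof.* Hilbert's inequality [Sch11] states that $\left|\sum_{u\ne v}\alpha_u\beta_v/(v-u)\right|\le\pi\|\alpha\|_2\|\beta\|_2$ for all real vectors $\alpha,\beta$. For $u\ne v$ we have $\mu(u,v)-\mu'(u,v)=1/(C_N(v-u))$. Apply the inequality to the indicator vectors of $X$ and $X'$. ∎

Let
$$\Lambda=\left(1+2^{B+1}(m+1)^b\right)^{2mT},$$
and choose $N$ so large that $\Lambda\delta_N\le(1-2\varepsilon)/2$.

The distribution $\mathcal D$ treats the classes independently. In each class, the value $u$ of the pivot is drawn from the first marginal of $\mu$. The values of the other rungs are drawn independently from $\mu(\cdot\mid u)$. They all exceed $u$, so the MST is $\mathcal T$.

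Let $Q$ be a box and $K$ a class of the same level. An execution is *$(Q,K)$-sealed* if no weight of a rung of $K$ crosses the boundary of $Q$ in the first $T$ rounds.

**Lemma 3.** *If $Q$ does not contain the pivot of $K$, then under $\mathcal D$ the execution is $(Q,K)$-sealed with probability at most $2\varepsilon+\Lambda\delta_N$.*

*Proof.* Let $f$ be the rung of $K$ in $Q$. Let $u$ be the value of the pivot and $v$ the value of $f$. Generate the value of each remaining rung $g\in K$ as $\psi(u,\omega_g)$, where the seeds $\omega_g$ are independent and $\psi(u,\omega_g)$ has distribution $\mu(\cdot\mid u)$. Set $\psi(N,\cdot)=N$.

Drawing $(u,v)$ from $\mu$ gives $\mathcal D$. Let $\mathcal D'$ be obtained by drawing $(u,v)$ from $\mu'$ instead. Under $\mathcal D'$, the rung $f$ is lighter than the pivot, so $\mathcal T$ is not the MST.

Let $\mathcal E$ be the event that the execution is sealed and that, within $T$ rounds, the nodes construct $\mathcal T$ (or, in verification, all accept it). Fix the random bits, the seeds, and all weights outside $K$. The inputs inside $Q$ now depend only on $v$, and those outside depend only on $u$.

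In a sealed execution, each weight that crosses the boundary is one of at most $m$ fixed numbers. So the boundary transcript of the first $T$ rounds has at most $\Lambda$ possibilities. Fix one of them. Whether the nodes in $Q$, given its incoming messages, produce its outgoing messages and the outputs required by $\mathcal E$ depends only on $v$. The same condition for the nodes outside $Q$ depends only on $u$. Hence the pairs $(u,v)$ for which $\mathcal E$ occurs form a disjoint union of at most $\Lambda$ product sets.

Apply Lemma 2 to each product set, and average over the fixed choices. This gives
$$\Pr_{\mathcal D}[\mathcal E]\le\Pr_{\mathcal D'}[\mathcal E]+\Lambda\delta_N\le\varepsilon+\Lambda\delta_N,$$
because $\mathcal E$ is a failure under $\mathcal D'$. Under $\mathcal D$, a sealed execution outside $\mathcal E$ is a failure, and so has probability at most $\varepsilon$. ∎

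*Proof of Theorem 1.* Only the $r_j$ boxes $Q(r_j,0^{j-1},\rho)$ of level $j$ contain pivots of that level. For $j\ge2$, Lemma 3 therefore applies to
$$(4^{j-1}-1)r_j^2\ge\tfrac34\cdot4^{J-1}$$
pairs $(Q,K)$ of level $j$. For each pair, a weight of $K$ crosses the boundary of $Q$ with probability at least $(1-2\varepsilon)/2$.

One transmission of one weight serves at most one pair. Indeed, the weight determines $K$, and the rail then determines $Q$ by Lemma 1(a). The expected number of transmitted weights is thus at least
$$\tfrac38(1-2\varepsilon)(J-1)4^{J-1}=\Omega(n\log n).$$
Some input in the support of $\mathcal D$ attains this bound, and each message holds at most $b$ weights.

The execution of a comparison-based algorithm depends only on the random bits and the order of the weights. There are finitely many orders. So for some finite $T$, the algorithm succeeds within $T$ rounds with probability at least $1-\varepsilon'$ on every input, where $\varepsilon'=(\varepsilon+1/2)/2$. Apply the bound just proved, and replace the weights of the hard input by their ranks. ∎

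### 3.3 Linear Coding: Proof of Theorem 2

Fix distinct weights for the rails, and let $w$ be the vector of rung weights. Let $\mathcal Y$ be the subspace of vectors that are constant on every class. Let $Y_K\in\mathcal Y^*$ be the functional that returns the common value on class $K$. These functionals form a basis of $\mathcal Y^*$.

A *run* is the record of all random bits and test outcomes of a terminating execution. Along a fixed run, every register is an affine function of $w$. Call a run *short* if its number of steps is at most twice the assumed bound on the expectation. There are finitely many short runs. By Markov's inequality, on every input the run is short with probability at least $1/2$.

A tested function is a *check* if it vanishes identically on $\mathcal Y$. In particular, a check is linear.

**Lemma 4.** *There is an input such that, in every short run on it, the checks span all differences $w_f-w_{f'}$ of two rungs in the same class.*

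*Proof.* Choose $y\in\mathcal Y$ whose class values are distinct, exceed the rail weights, and increase with the level. This is a nonempty open condition. So we can also require that every function tested in any short run is nonzero at $y$, unless it is a check.

Let $\xi$ be a vector with distinct coordinates that is smallest at the pivot within each class. The input is $y+\eta\xi$. Here $\eta>0$ is so small that the input is layered and each of the finitely many non-checks has the same sign as at $y$.

Consider a short run on this input. It constructs or accepts $\mathcal T$. Let $\kappa$ be a vector on which all its checks vanish. For any real $s$ and sufficiently small $\eta'>0$, every test of the run has the same outcome at
$$y+\eta'(\xi+s\kappa).$$
For a check this follows from linearity, and for a non-check from continuity. For all but finitely many $s$, the new weights are distinct and layered.

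The algorithm never errs, so for all these $s$ the vector $\xi+s\kappa$ is smallest at the pivot within each class. Letting $s$ tend to $+\infty$ and to $-\infty$ shows that $\kappa\in\mathcal Y$. The common kernel of the checks is therefore $\mathcal Y$, and they span every linear function that vanishes on $\mathcal Y$. ∎

Fix a short run on this input. For a register with linear part $\ell$, write $\bar\ell\in\mathcal Y^*$ for the restriction of $\ell$ to $\mathcal Y$. For a rail $e$, let $V_e$ be the span of the $\bar\ell$ of all registers sent over $e$. The run transmits at least $\sum_e\dim V_e$ numbers.

Contract each rung to a vertex, and orient the rails toward higher columns. A *flow* assigns a vector $\phi_e\in V_e$ to each rail $e$. Its *divergence* at a vertex is the sum over the outgoing rails minus the sum over the incoming rails. Write $\mathbf 1_v$ for the indicator function of a vertex $v$, and $K(f)$ for the class of a rung $f$.

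**Lemma 5.** *For any two rungs $f,f'$ of a class $K$, some flow has divergence $Y_K(\mathbf 1_f-\mathbf 1_{f'})$.*

*Proof.* We claim that for every register at a vertex $v$, with linear part $\ell=\sum_g\ell_gw_g$, some flow has divergence
$$\sum_g\ell_gY_{K(g)}\mathbf 1_g-\bar\ell\,\mathbf 1_v.$$
The zero flow works for the initial registers. For an affine combination of registers, take the corresponding linear combination of flows. When a register is sent over a rail $e$, add $\pm\bar\ell\in V_e$ to the flow on $e$, with the sign given by the direction of travel. Sending a register over a rung changes nothing. This proves the claim.

For a check, $\bar\ell=0$. By Lemma 4, $w_f-w_{f'}$ is a linear combination of checks. The same combination of their flows has the required divergence. ∎

*Proof of Theorem 2.* Let $\mathcal F_j$ be the space of flows whose divergence vanishes at all rungs of level greater than $j$. Note that $\mathcal F_{j-1}\subseteq\mathcal F_j$. Let $\mathcal Z_j$ be the span of the $Y_K$ of level greater than $j$. For a bundle $\Gamma$, define
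$$U_j(\Gamma)=\Big\{\sum_{e\in\Gamma}\phi_e:\phi\in\mathcal F_j\Big\},\qquad d_j(\Gamma)=\dim\frac{U_j(\Gamma)+\mathcal Z_j}{\mathcal Z_j}.$$
Let $P_j=\sum_z\sum_{|p|=j}d_j(\Gamma(z,p))$. A bundle with $|p|=J$ is a single rail, so $P_J\le\sum_e\dim V_e$.

Consider a box of level $j\ge2$, with boundary bundles $\Gamma$ and $\Gamma'$. A flow in $\mathcal F_{j-1}$ has no divergence inside the box. Hence $U_{j-1}(\Gamma)=U_{j-1}(\Gamma')$, and we call this space $U$. Both $U_j(\Gamma)$ and $U_j(\Gamma')$ contain $U$.

Their sum also contains $Y_K$ for each class $K$ of level $j$. To see this, apply Lemma 5 with $f$ inside the box and $f'$ outside. The resulting flow lies in $\mathcal F_j$, and its sums over the two bundles differ by $Y_K$.

Now apply the identity $\dim A+\dim A'=\dim(A+A')+\dim(A\cap A')$ to the images of $U_j(\Gamma)$ and $U_j(\Gamma')$ modulo $\mathcal Z_j$:
$$d_j(\Gamma)+d_j(\Gamma')\ge\dim\frac{U+\mathcal Z_{j-1}}{\mathcal Z_j}+\dim\frac{U+\mathcal Z_j}{\mathcal Z_j}\ge r_j+d_{j-1}(\Gamma)+d_{j-1}(\Gamma').$$
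Splitting a bundle in two gives
$$d_j(\Gamma(z,p))\le d_j(\Gamma(z,p0))+d_j(\Gamma(z,p1)).$$
Summing over all boxes of level $j$ and using Lemma 1(a), we get
$$P_j\ge P_{j-1}+4^{j-1}r_j^2=P_{j-1}+4^{J-1}.$$
Thus every short run on our input transmits at least $(J-1)4^{J-1}$ numbers. The run is short with probability at least $1/2$, and each message holds at most $b$ numbers. ∎

### 3.4 Arbitrary Coding: Proof of Theorem 3

**The Hard Distribution.** Let $J\ge6$, and use (1) with $N=2^J+1$. The weights are at most $m(n+1)\le n^3$. Give each pivot an independent uniform value in $\{1,\dots,2^J\}$, and give every other rung the value $N$. The MST is $\mathcal T$.

Let $X_j$ be the vector of pivot values of level $j$. It consists of $Jr_j$ uniform bits. Let $R$ denote all random bits of the algorithm, and put
$$Z_j=(R,X_{j+1},\dots,X_J).$$
The *right half* consists of the columns greater than $2^{J-1}$. It contains no pivot, so its nodes have constant inputs.

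**Directed Entropy.** A *slot* is a directed rail together with one of the first $T$ rounds. Fix a linear order of the slots that respects the order of the rounds. Let $\Pi_s$ be the message in slot $s$, or a blank if there is none. For a set $F$ of rails, let $\Pi_F$ be the contents of all its slots, and let $\Pi_F^{<s}$ be the contents of those before $s$.

For $\Gamma=\Gamma(z,p)$, define
$$\overrightarrow h_j(z,p)=\sum_{s\text{ rightward on }\Gamma}H(\Pi_s\mid\Pi_\Gamma^{<s},Z_j).$$
Define $\overleftarrow h_j(z,p)$ in the same way from the leftward slots. The chain rule gives
$$H(\Pi_\Gamma\mid Z_j)=\overrightarrow h_j(z,p)+\overleftarrow h_j(z,p).\tag{2}$$
For $i\le j$ and $|q|\le t\le J$, we also have
$$\overrightarrow h_i(z,q)\le\sum_{p\text{ extends }q,\ |p|=t}\overrightarrow h_j(z,p),\tag{3}$$
and likewise for $\overleftarrow h$. Indeed, both sides sum over the same slots, and each term on the left is conditioned on at least as much.

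The next lemma shows that a region with constant inputs cannot increase the directed entropy passing through it.

**Lemma 6.** *Let $2^{J-1}<z<z'$, and suppose that all columns between $z$ and $z'$ have level greater than $|p|$. Put $\Gamma=\Gamma(z,p)$ and $\Gamma'=\Gamma(z',p)$. For every $j$,*
$$H(\Pi_{\Gamma\cup\Gamma'}\mid Z_j)\le\overrightarrow h_j(z,p)+\overleftarrow h_j(z',p),\tag{4}$$
$$\overrightarrow h_j(z',p)\le\overrightarrow h_j(z,p),\qquad\overleftarrow h_j(z,p)\le\overleftarrow h_j(z',p).\tag{5}$$

*Proof.* The nodes with prefix $p$ between $z$ and $z'$ have constant inputs, and their boundary is $\Gamma\cup\Gamma'$. So the content of each outgoing slot is determined by $R$ and the earlier incoming slots.

Expand the left side of (4) by the chain rule. Outgoing slots contribute zero. For each incoming slot, drop the conditioning on the other bundle. This proves (4).

The left side of (4) is at least $H(\Pi_{\Gamma'}\mid Z_j)$. Substituting (2) and cancelling $\overleftarrow h_j(z',p)$ gives the first inequality in (5). The second is symmetric. ∎

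Write $x^\pm=x\pm\frac12$. For $2\le j\le J$, define
$$E_j=\sum_x\ \sum_{|p|=j-1}\left(\overrightarrow h_j(x^-,p)+\overleftarrow h_j(x^+,p)\right),$$
where $x$ ranges over the $2^{j-2}$ columns of level $j$ in the right half.

**Lemma 7.** $E_j\ge J\,2^{J+j-4}+\sum_{i=2}^{j-1}E_i$.

*Proof.* Fix a term $(x,p)$ of $E_j$, and let $W$ be the transcript on the boundary of $Q(x,p,0)$. The outputs in this box are determined by $W$ and $R$. By Lemma 1(b) and (c), correct outputs determine $X_j$. Since $X_j$ is independent of $Z_j$, Fano's inequality gives
$$I(W;X_j\mid Z_j)\ge\tfrac23Jr_j-1\ge\tfrac12Jr_j.$$
Recall that $Z_{j-1}$ consists of $Z_j$ and $X_j$. We obtain
$$\begin{aligned}
\overrightarrow h_j(x^-,p)+\overleftarrow h_j(x^+,p)
&\ge H(W\mid Z_j)\\
&\ge\tfrac12Jr_j+H(W\mid Z_{j-1})\\
&\ge\tfrac12Jr_j+\overrightarrow h_{j-1}(x^+,p)+\overleftarrow h_{j-1}(x^+,p)\\
&\ge\tfrac12Jr_j+\overrightarrow h_{j-1}((x+r_j)^-,p)+\overleftarrow h_{j-1}((x-r_j)^+,p).
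\end{aligned}$$
The first line is (4). The third follows from (2), since $W$ includes the transcript of $\Gamma(x^+,p)$. The last follows from (5), since all columns strictly between $x-r_j$ and $x+r_j$ lie in the right half and have level at least $j$.

Sum over the $2^{j-2}\cdot2^{j-1}$ pairs $(x,p)$. The terms $\frac12Jr_j$ add up to $J\,2^{J+j-4}$.

Now let $u$ be a column of level $i<j$ in the right half. Both $u-r_j$ and $u+r_j$ are columns of level $j$ in the right half. So the sum contains
$$\sum_{|p|=j-1}\left(\overrightarrow h_{j-1}(u^-,p)+\overleftarrow h_{j-1}(u^+,p)\right).$$
By (3), this is at least the contribution of $u$ to $E_i$. Different columns $u$ use different terms, and all unused terms are nonnegative. ∎

*Proof of Theorem 3.* Let $S_j=E_2+\dots+E_j$ and $S_1=0$. Lemma 7 gives $S_j\ge2S_{j-1}+J\,2^{J+j-4}$. Therefore
$$S_J\ge J(J-1)4^J/16.$$

Each slot occurs at most once in $S_J$, because it enters only one column. Its term is conditioned on all earlier slots of the same directed rail. Hence $S_J$ is at most the sum of the entropies of the transcripts of the $2\cdot4^J$ directed rails.

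Encode such a transcript by writing, for each message, a bit 1, its round, and its content, and then a final bit 0. This is a prefix-free code with at most $B+\log T+3$ bits per message, plus one bit. If $M$ is the number of messages, then
$$J(J-1)4^J/16\le2\cdot4^J+(B+\log T+3)\,\mathbb E[M].$$
Since $4^J=\Theta(n)$ and $J=\Theta(\log n)$, the theorem follows. ∎

## 4 A Matching Upper Bound

The following proposition shows that the lower bounds are tight. It combines the edge rejection of [GHS83], the base fragments of [PRS17, Elk20], standard random merging, and King's description of path maxima [Kin97].

**Proposition 4.** *Given a leader and no knowledge of the topology, a comparison-based Las Vegas algorithm with $b=O(1)$ and $B=O(\log n)$ solves MST with bottlenecks. It sends $O(m+n\log n)$ messages in expectation, and takes $O((D+\sqrt n)\log^2 n)$ rounds with high probability.*

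*Proof.* Neighbors exchange identifiers, which break ties between weights. The leader builds a BFS tree, learns $n$ and the depth $d$ of the tree, and announces $k=\max\{d,\lceil\sqrt n\rceil\}$. Starting from single nodes, the algorithm merges labeled MST fragments along their lightest outgoing edges (LOEs), in $O(\log n)$ phases.

**Finding Outgoing Edges.** Each node keeps a sorted list of its edges that are not known to be internal to its fragment. In each phase, it asks for the labels across the first $1,2,4,\dots$ edges of the list, deleting the internal edges after each batch. It stops when it finds an outgoing edge or the list is empty.

A node that deletes $t$ edges in a phase probes at most $2t+1$ edges. So probing takes $O(\log n)$ rounds per phase and $O(m+n\log n)$ messages in total.

**First Part.** Call a fragment *small* if it has fewer than $k$ nodes. In each phase, every fragment computes its size and its LOE, and tosses a coin. A small fragment with tails attaches to the fragment across its LOE and adopts its label, unless that fragment is also small with tails.

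Each small fragment disappears with probability at least $1/4$. After $O(\log n)$ phases, none remains with probability at least $1-n^{-2}$. Depths grow by at most $k$ per phase. So, apart from probing, a phase costs $O(k\log n)$ rounds and $O(n)$ messages. The resulting fragments are the *base fragments*.

**Second Part.** In each of $O(\log n)$ further phases, every base fragment finds its lightest edge to a different label. It sends this edge and the two labels to the leader along the BFS tree. The leader merges the current fragments along their LOEs, and returns the results along the same paths.

With $q$ base fragments, a pipelined phase costs $O(k\log n+d+q)$ rounds and $O(n+dq)$ messages, apart from probing. We always have $q\le n$, and $q\le n/k$ with probability at least $1-n^{-2}$. This gives the stated bounds.

**Bottleneck Weights.** For every phase $t$, a node $u$ records three things about its fragment at the start of the phase: the label, the LOE weight $\ell_t(u)$, and a fresh random bit chosen for that fragment. Let $uv$ be a non-tree edge, and let $t^*$ be the last phase in which the recorded labels of $u$ and $v$ differ. We claim that the bottleneck weight of $uv$ is
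$$\max_{t\le t^*}\max\{\ell_t(u),\ell_t(v)\}.$$

For $t\le t^*$, the tree path between $u$ and $v$ leaves both fragments. So it contains an edge at least as heavy as either LOE. Conversely, the heaviest edge $e$ of the path was added in some phase $t$ as the LOE of a fragment $F$. Follow the path away from $e$, starting at the endpoint of $e$ in $F$. All these edges are lighter than $e$, so we never leave $F$. Thus $F$ contains $u$ or $v$. It does not contain both, since it is a subtree without $e$. Hence $t\le t^*$, which proves the claim.

To find $t^*$, the endpoints exchange their $O(\log n)$ recorded bits. Let $t'\le t^*$ be the last phase in which these differ, or zero if there is none. The endpoints then compare their labels for phases $t'+1,t'+2,\dots$ until the labels agree or no phase remains. Since $\Pr[t^*-t'\ge i]\le2^{-i}$, this takes $O(1)$ expected messages. It always takes $O(\log n)$ rounds. Finally, they exchange their two maxima. ∎

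## 5 Conclusions

For atomic-weight algorithms and for Las Vegas linear algorithms, under the assumptions of Theorems 1 and 2, the $n\log n$ term of [GHS83] is necessary even when no symmetry remains to be broken. It is also necessary for every polynomial-time CONGEST algorithm that reports bottleneck weights.

Our proofs do not cover the plain MST problem when weights are polynomial and messages are arbitrary $O(\log n)$-bit strings. There an algorithm can compare distant weights by hashing, and no node is required to learn a distant weight. Whether $O(m)$ messages suffice in polynomial time in that setting remains open. Our graphs have diameter $\Theta(\sqrt n)$, and we also leave open the exact message complexity on graphs of polylogarithmic diameter.
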